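# On the Worst-Case Spatial Decay of the Optimal Network LQR Gain: Two-Sided Bounds on Every Network and a Sharp 1/ln N Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the optimal LQR gain $K$ of a network of $N$ agents decays in space. For spatially-exponential decaying (SED) systems under stability assumptions, Zhang, Li and Li proved a decay rate of order $1/\ln^2N$ with a prefactor of order $N$, and asked whether the logarithms can be removed. We answer this by bounding the worst case from both sides, for each finite network and each pair of agents. Given a symmetric envelope $W$ with connected support for the couplings, a convex program defines metrics $D_\theta$ on the agents. Among problems with envelope $W$ and condition number at most $\Gamma$, where $\Gamma\ge30$, the supremum of an off-diagonal block norm $\|[K]_{ij}\|$ lies between $\frac1{4\sqrt\Gamma}e^{-D_{30/\Gamma}(i,j)}$ and $6\Gamma e^{-D_{1/(24\Gamma)}(i,j)}$. For SED systems with rate $\gamma$ and bounded normalized SED constants, this gives a rate of order $\gamma/(\Gamma\ln N)$ with prefactor $6\Gamma$. For large $N$ this order is optimal, already for open-loop stable systems on bounded-degree trees. Thus exactly one logarithm is fundamental. We also characterize the families of networks on which the SED constants of $K$ are uniform, and we bound from both sides the communication needed for near-optimal control.

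## I. Introduction

In a large networked system, an agent can usually measure only a small part of the global state. The loss caused by this restriction depends on the centralized optimal controller. If that controller puts little weight on the missing measurements, a distributed controller can imitate it. For the linear quadratic regulator (LQR), one therefore wants to know how large each block $[K]_{ij}$ of the optimal gain can be.

Bamieh, Paganini and Dahleh [1] proved exponential decay of the gain for spatially invariant systems. Motee and Jadbabaie [2] considered heterogeneous systems; see also the comment [3] and the later algebraic theory of Motee and Sun [4]. For nearest-neighbor couplings on a finite graph, Shin et al. [5] proved exponential decay with constants independent of $N$. Zhou and Matias [6] recently obtained joint decay in space and time for couplings of finite range. Exact time discretization, however, produces dense matrices. Zhang, Li and Li [7] therefore studied spatially-exponential decaying (SED) systems. For plants that are open-loop stable, or stabilizable by an SED gain, their explicit bound has the form
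$$\|[K]_{ij}\|\le O(N)\exp\big(-c\,\mathrm{dist}(i,j)/\ln^2N\big).$$
They left open whether the logarithms are necessary [7, Remark 1]. For the linear Lyapunov equation, an upper bound with one logarithm appears in [7], [8].

A second line of work concerns decay of inverses and Green functions. It includes polynomial approximation [9] and the exponential weights of Combes and Thomas [10]. Agmon [11] and Davies [12] optimized over such weights to obtain a distance adapted to a given operator; see [13], [14] for recent versions on graphs. Our problem differs in that no single operator is given. We know only a bound on each coupling and a bound on the operator norm, and on a rapidly growing network neither bound implies the other.

**Our Contributions.** We consider finite networks and discrete-time LQR problems whose condition number (Definition 3) is at most $\Gamma$. This number combines the norms of the data with quantitative stabilizability and detectability. The lower bounds assume $\Gamma\ge30$.

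1. For every symmetric coupling envelope with connected support, we define metrics $D_\theta$ that determine the worst-case size of each block $[K]_{ij}$ (Theorem 1). The upper and lower bounds differ only by a universal factor in $\theta$ and a prefactor polynomial in $\Gamma$.
2. For SED systems we obtain the rate $\gamma/(\Gamma\ln N)$, up to constants, with a prefactor free of $N$. For large $N$, we prove that this rate cannot be improved, even with a prefactor as large as $\exp(N^{1/3})$ (Theorem 2). No SED stabilizing gain is needed.
3. We give a necessary and sufficient condition on a family of networks for the worst-case SED constants of $K$ to be uniform (Corollary 1). We also identify links that suffice for near-optimal control, and links that every causal controller needs in the worst case (Theorem 3).

The closest work is [7], whose main theorem we improve. There are three differences. (i) Our bounds are two-sided and hold on each network separately. (ii) The envelope is arbitrary, so sparse, exponential and power-law couplings are all covered. (iii) We work with the optimality system in place of a disturbance response expansion. The use of the optimality system follows [5], and the weighting method is that of [10]–[12]. To our knowledge, the new elements are the metrics $D_\theta$ and the duality argument that converts an optimal weight into a nearly worst-case plant.

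**Notations:** $\|\cdot\|$ is the Euclidean norm, the $\ell_2$ norm of a sequence, or the induced operator norm. We write $x_+=\max\{x,0\}$ and $[N]=\{1,\dots,N\}$, and $\mathbf e_k$ is the $k$-th coordinate vector. We often use two facts. The norm of a block matrix is at most the norm of its matrix of block norms. The norm is also monotone on entrywise nonnegative matrices.

## II. Problem Settings and Preliminaries

Agent $k\in[N]$ has a state $x^k_t$ and an input $u_t^k$ of arbitrary finite dimensions. Stack them into $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $z_t=(x_t,u_t)$. Put
$$F=\begin{bmatrix}A&B\end{bmatrix},\qquad M=\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}.$$
The block $[X]_{kl}$ consists of the rows of $X$ that belong to agent $k$ and the columns that belong to agent $l$. The network LQR problem is
$$\min\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=0}^{T-1}z_t^\top Mz_t\quad\text{s.t.}\quad x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\tag{1}$$
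with independent $w_t\sim\mathcal N(0,I)$. We write $C(K')$ for the cost of $u_t=-K'x_t$.

**Assumption 1.** $M\succeq0$, $R\succ0$, and there is $P\succeq0$ such that $A-BK$ is Schur stable, where
$$\hat R=R+B^\top PB,\qquad K=\hat R^{-1}(B^\top PA+S),\qquad P=Q+A^\top PA-K^\top\hat RK.$$

This holds under the usual stabilizability and detectability conditions, and in particular in the settings of [5] and [7]. Completing the square gives, for all $z=(x,u)$,
$$z^\top Mz+(Fz)^\top P(Fz)-x^\top Px=(u+Kx)^\top\hat R(u+Kx).\tag{2}$$
The optimal gain is $K$, and $C(K)=\operatorname{tr}P$.

### A. Spatially decaying structure

Given a metric $\mathrm{dist}$ on $[N]$, a matrix $X$ is *$(c,\gamma)$-SED* if $\|[X]_{kl}\|\le ce^{-\gamma\,\mathrm{dist}(k,l)}$ for all $k,l$ [7]. We use a more general notion.

**Definition 1 (Envelope).** An *envelope* is a symmetric, entrywise nonnegative matrix $W\in\mathbb R^{N\times N}$ whose positive entries form a connected graph. A matrix $X$ is *$(c,W)$-dominated* if $\|X\|\le c$ and $\|[X]_{kl}\|\le cW_{kl}$ for all $k\ne l$.

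**Definition 2 (Coupling distance).** For $\theta\in(0,1]$ and $f\in\mathbb R^N$, let
$$\phi_\theta(x)=(e^{|x|}-e^\theta)_+,\qquad Y_\theta(f)=\big[W_{kl}\,\phi_\theta(f_k-f_l)\big]_{k,l\in[N]}.$$
Call $f$ *$\theta$-admissible* if $\|Y_\theta(f)\|\le\theta$, and define
$$D_\theta(i,j)=\max\{f_i-f_j:\ f\text{ is }\theta\text{-admissible}\}.\tag{3}$$

Differences of $f$ up to $\theta$ are free, because the operator norm bound will control them. Larger differences are charged through the envelope.

**Lemma 1 (Appendix A).** Problem (3) is a convex program, its maximum is attained, and $D_\theta$ is a metric. For $0<s\le1$,
$$sD_\theta\le D_{s\theta}\le D_\theta.\tag{4}$$

### B. The condition number

For a square-summable sequence $z=(z_t)_{t\ge0}$, define
$$(\mathcal Mz)_t=Mz_t,\qquad(\mathcal Fz)_0=x_0,\qquad(\mathcal Fz)_{t+1}=x_{t+1}-Fz_t.$$
We measure stabilizability and detectability by constants $h,\mu>0$ such that:

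- **(R1)** For every $w\in\ell_2$ there is $z\in\ell_2$ with $\mathcal Fz=w$ and $\|z\|\le h\|w\|$.
- **(R2)** $\langle z,\mathcal Mz\rangle\ge\mu\|z\|^2$ for every $z\in\ker\mathcal F$.

**Definition 3.** A problem satisfying Assumption 1 belongs to $\mathcal P(W,\Gamma)$ if there are $\alpha\ge1$, $m\ge\mu>0$ and $h>0$ such that $F$ is $(\alpha,W)$-dominated, $M$ is $(m,W)$-dominated, (R1) and (R2) hold, and
$$\frac m\mu+\alpha h\sqrt{\frac m\mu}\le\Gamma.\tag{5}$$
We then say that it has envelope $W$ and *condition number* at most $\Gamma$.

A matrix $X$ is *$(\tau,e^{-\rho})$-stable* if $\|X^t\|\le\tau e^{-\rho t}$ for all $t\ge0$. The next lemma shows that the hypotheses of [5]–[7] provide $h$ and $\mu$ with no dependence on $N$.

**Lemma 2 (Appendix A).** Let $h_0=\tau/(1-e^{-\rho})$.

1. If $A-BK_0$ is $(\tau,e^{-\rho})$-stable for some matrix $K_0$, then (R1) holds with $h=h_0\sqrt{1+\|K_0\|^2}$.
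2. If $M\succ0$, then (R2) holds with $\mu=\lambda_{\min}(M)$.
3. If $M\succ0$ and $A$ is $(\tau,e^{-\rho})$-stable, then (R2) holds with $\mu=\lambda_{\min}(R-SQ^{-1}S^\top)/(1+h_0^2\|B\|^2)$.
4. If $S=0$ and $A-L_0Q^{1/2}$ is $(\tau,e^{-\rho})$-stable for some $L_0$, then (R2) holds with $1/\mu=h_0^2\|L_0\|^2+(1+h_0^2\|B\|^2)/\lambda_{\min}(R)$.

## III. Main Results

We first state the two-sided bound for a general envelope. We then specialize it to SED systems, and finally apply it to local controllers.

### A. For arbitrary networks and envelopes

**Theorem 1 (Appendices B and C).** Let $W$ be any envelope.

(a) Every problem in $\mathcal P(W,\Gamma)$ satisfies
$$\|[K]_{ij}\|\le6\Gamma e^{-D_{1/(24\Gamma)}(i,j)}\qquad\text{for all }i,j.$$

(b) For every $i\ne j$ and $0<\rho\le1/28$, there is a problem in $\mathcal P(W,2+1/\rho)$ with scalar agents such that
$$K_{ij}\ge\sqrt{\rho/10}\;e^{-D_{28\rho}(i,j)}.$$
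It has $Q=R=I$, $S=0$, a diagonal $B$ with $\|B\|\le1$, $\|A\|\le e^{-\rho}$, and $0\le A_{kl}\le W_{kl}$ for $k\ne l$.

Consequently, for $\Gamma\ge30$ and $i\ne j$,
$$\frac1{4\sqrt\Gamma}\,e^{-D_{30/\Gamma}(i,j)}\ \le\ \sup_{\mathcal P(W,\Gamma)}\|[K]_{ij}\|\ \le\ 6\Gamma\,e^{-D_{1/(24\Gamma)}(i,j)}.\tag{6}$$

**Remark 1 (In what sense the bounds match).** By (4), the two exponents in (6) are within a factor $720$ of each other, whatever $N$, $W$, $\Gamma$ and the local dimensions are. The lower bound is a worst-case statement, and its plant depends on the pair $(i,j)$. A particular plant may decay faster.

**Example 1 (Sparse systems).** Let $W$ be the adjacency matrix of a connected graph. The function $f=\theta\,\mathrm{dist}(\cdot,j)$ has $Y_\theta(f)=0$. Conversely, $\phi_\theta(x)\ge|x|-\theta$, so an admissible function changes by at most $2\theta$ along an edge. Hence $\theta\,\mathrm{dist}\le D_\theta\le2\theta\,\mathrm{dist}$, and we recover the size-independent exponential decay known from [5].

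### B. For SED systems

For $\beta\ge0$, let
$$\Lambda_\beta=\big\|[e^{-\beta\,\mathrm{dist}(k,l)}]_{k,l}\big\|.$$
Then $1\le\Lambda_\beta\le\Lambda_0=N$.

**Theorem 2 (Appendix D).**

(a) Suppose that Assumption 1, (R1) and (R2) hold, with $\mu\le\|M\|$, and that $A,B,Q,R,S$ are $(c,\gamma)$-SED. Put
$$\alpha=\max\{1,\|F\|\},\qquad m=\|M\|,\qquad\sigma=\max\{1,2c/\alpha,2c/m\},$$
and let $\Gamma$ satisfy (5). Then, for every $\beta\in[0,\gamma)$, the gain $K$ is $(c_K,\gamma_K)$-SED with
$$c_K=6\Gamma,\qquad\gamma_K=\frac{\gamma-\beta}{24\,\Gamma\ln(e\sigma\Lambda_\beta)}.$$
In particular, on every network one may take $\gamma_K=\gamma/(24\,\Gamma\ln(e\sigma N))$.

(b) Let $\gamma>0$ and $\Gamma\ge30$, and put $\rho=15/(14\Gamma)$. For every $N\ge N_0(\gamma,\Gamma)$, there is a tree on $N$ vertices, with degrees bounded in terms of $\gamma$ only, that carries a problem with the following properties:

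- It belongs to $\mathcal P(W,\Gamma)$ for $W_{kl}=e^{-\gamma\,\mathrm{dist}(k,l)}$.
- $A$ and $B$ are $(1,\gamma)$-SED, $\|A\|\le e^{-\rho}$, $\|B\|\le1$, $Q=R=I$ and $S=0$.
- If $K$ is $(c_K,\gamma_K)$-SED with $c_K\le\exp(N^{1/3})$, then
$$\gamma_K\le\frac{513\,\gamma\rho}{\ln N}\le\frac{550\,\gamma}{\Gamma\ln N}.$$

**Remark 2 (Open-loop stable systems).** In the setting of [7, Theorem 1], parts 1 and 3 of Lemma 2 apply with $K_0=0$. The table compares the orders for small $\rho$ and large $N$, with the other parameters fixed.

| Result | $c_K$ as a function of $N$ | Rate $\gamma_K$ |
|---|---|---|
| Explicit bound in [7] | $N$ | $\gamma\rho^3/\ln^2N$ |
| Theorem 2(a), same assumptions | $1$ | $\gamma\rho^2/\ln N$ |
| Theorem 2(a), $\lambda_{\min}(M)$ bounded below | $1$ | $\gamma\rho/\ln N$ |
| Theorem 2(b), $M=I$ | up to $\exp(N^{1/3})$ | at most $\gamma\rho/\ln N$ |

For the plants in part (b), the norms and the open-loop and closed-loop stability constants are bounded independently of $N$ (Appendix C). This settles the question in [7, Remark 1]. We do not claim that the power $\rho^2$ in the second row is optimal. Nor do we improve the dependence on $\tau$: using only $\|A\|\le\tau$, our rate contains $\tau^{-3}$, against $\tau^{-2}$ in [7].

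**Remark 3 (Unstable systems).** Corollary 1 of [7] requires a stabilizing gain $K_0$ that is itself SED. Lemma 2 uses only $\|K_0\|$ and the stability constants, so $K_0$ may be dense. Part 4 of the lemma also allows a singular $Q$.

If $\Lambda_\beta$ is bounded for some $\beta<\gamma$, as on grids of fixed dimension, then Theorem 2(a) has no dependence on $N$. The exact condition for uniform constants is the following.

**Corollary 1.** Fix $\gamma>0$, $\Gamma\ge30$ and a family of finite metric spaces, each with envelope $W_{kl}=e^{-\gamma\,\mathrm{dist}(k,l)}$. The following are equivalent.

1. There are $c_K,\gamma_K>0$ such that, throughout the family, every problem in $\mathcal P(W,\Gamma)$ has a $(c_K,\gamma_K)$-SED gain.
2. There are $c_1,c_2>0$ such that $D_1\ge c_1\,\mathrm{dist}-c_2$ throughout the family.

*Proof.* By (4), $D_{30/\Gamma}\le D_1\le24\Gamma\,D_{1/(24\Gamma)}$. Insert this in (6). ∎

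**Example 2 (Mean-field coupling).** Let all pairwise distances equal $\frac3{4\gamma}\ln N$, so that $W_{kl}=N^{-3/4}$ for $k\ne l$. Fix $\theta$ and let $N$ be large.

Take $f_i=t$, $f_j=-t$ and $f=0$ elsewhere, with $e^t=\theta N^{1/4}/2$. Then
$$\|Y_\theta(f)\|\le N^{-3/4}\big(\sqrt{2N}\,e^t+e^{2t}\big)\le\theta.$$
Conversely, let $f$ be admissible, and let $\bar f$ be its mean outside $\{i,j\}$. Each row of $Y_\theta(f)$ has Euclidean norm at most $1$. The Jensen and Cauchy–Schwarz inequalities give $\phi_\theta(f_i-\bar f)\le N^{3/4}/\sqrt{N-2}$, and the same holds for $j$.

Thus $D_\theta(i,j)=\frac12\ln N+O(1)$. For fixed $\Gamma\ge30$, (6) gives the worst case up to a constant factor:
$$\sup\|[K]_{ij}\|=\Theta(N^{-1/2})=\Theta\big(e^{-\frac23\gamma\,\mathrm{dist}(i,j)}\big).$$
The gain is uniformly SED although $\Lambda_\beta\ge N^{1/4}$ for every $\beta\le\gamma$. So boundedness of $\Lambda_\beta$ is not necessary in Corollary 1.

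### C. Performance of local controllers

For a set $\mathcal E\subseteq[N]^2$, let $K^{\mathcal E}$ agree with $K$ on the blocks in $\mathcal E$ and vanish on the others.

**Theorem 3 (Appendix E).** Let $W$ be any envelope.

(a) Consider a problem in $\mathcal P(W,\Gamma)$, with $m$ as in Definition 3. Let $\kappa\ge\ln(12N\Gamma^2)$, and let $\mathcal E$ contain all pairs with $D_{1/(24\Gamma)}(i,j)<\kappa$. Then $K^{\mathcal E}$ is stabilizing and
$$C(K^{\mathcal E})-C(K)\le576\,m\,n_xN^2\Gamma^6e^{-2\kappa}.$$

(b) Let $\Gamma\ge30$ and $i\ne j$. There is a problem in $\mathcal P(W,\Gamma)$, with $m=1$ and scalar agents, for which every causal policy in which $u_t^i$ never uses the current state $x_t^j$ has cost at least
$$C(K)+\frac1{16\Gamma}\,e^{-2D_{30/\Gamma}(i,j)}.$$
The policy may be nonlinear and may use the entire past of all agents.

**Remark 4 (Number of hops).** Take $W_{kl}=e^{-\gamma\,\mathrm{dist}(k,l)}$, $\Gamma\ge30$, $m=1$, bounded local dimensions and a target cost gap $N^{-3}$. For large $N$, a communication radius $O(\Gamma\gamma^{-1}\ln^2N)$ suffices on every graph. This order is necessary on the trees of Theorem 2(b), as shown in Appendix E. At the same accuracy, the bounds of [7] give a radius of order $\ln^3N$.

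## IV. Proof Enabler: Exponential Weights and Their Dual Flows

Both halves of Theorem 1 come from the convex program (3). Each feasible point gives an upper bound for all plants. A dual optimal solution gives a plant that nearly attains the best of these bounds.

### A. Admissible weights

Let $E_f$ multiply every coordinate of agent $k$ by $e^{f_k}$. We use the same symbol on states, inputs and sequences.

**Lemma 3 (Appendix B).** If $X$ is $(c,W)$-dominated and $f$ is $\theta$-admissible, then
$$\|E_fXE_f^{-1}-X\|\le4c\theta.$$

**Proposition 1 (Appendix B).** Consider a problem in $\mathcal P(W,\Gamma)$, and let $f$ be $\frac1{24\Gamma}$-admissible. The noise-free optimal trajectory $x_t=(A-BK)^t\xi$, $u_t=-Kx_t$ satisfies
$$\|E_fz\|\le6\Gamma\|E_f\xi\|.$$

**Remark 5 (Disturbance response controllers).** Suppose that $A$ is $(\tau,e^{-\rho})$-stable and that $\Gamma$ is computed with $h=h_0$. The same proof applies to the optimal controller of the form $u_t=\sum_{k=1}^HL_k^{(H)}w_{t-k}$. Every $L_k^{(H)}$ obeys the bounds of Theorems 1(a) and 2(a), uniformly in $H$. This improves the dependence on $N$ and $H$ in [7, Theorem 3].

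### B. The dual flow

**Lemma 4 (Appendix C).** Let $i\ne j$, let $f$ attain $D_\theta(i,j)$, and write $\Delta_{kl}=f_k-f_l$. There are numbers $\pi_k\ge0$ and $J_{kl}\ge0$, with $J_{kl}=0$ unless $\Delta_{kl}\ge\theta$, such that
$$\sum_{k,l}J_{kl}(\mathbf e_k-\mathbf e_l)=\mathbf e_i-\mathbf e_j,\tag{7}$$
$$J_{kl}\le2W_{kl}\sqrt{\pi_k\pi_l}\,e^{\Delta_{kl}},\tag{8}$$
$$\theta\sum_k\pi_k\le G,\qquad\text{where }G:=\sum_{k,l}J_{kl}\min\{1,\Delta_{kl}\}.\tag{9}$$

We read $J_{kl}$ as the flow from $l$ to $k$. By (7), $J$ is a unit flow from $j$ to $i$.

## V. Proof Sketches

This section outlines the argument. The complete proofs are in the Appendix.

*Step 1: Weighting the optimality system.* The optimal trajectory solves a linear saddle-point equation on $\ell_2$. After scaling, the inverse of its operator has norm at most $3$. By Lemma 3, conjugation with $E_f$ changes the operator by at most $1/6$. This yields Proposition 1, and optimizing over $f$ yields Theorem 1(a).

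*Step 2: From the flow to a matrix.* We run a Markov chain along $J$ and let it wait at agent $k$ for an expected extra time proportional to $\pi_k$. A diagonal rescaling turns its transition matrix into a contraction. By (8), this contraction fits under $W$ once the long jumps are damped.

*Step 3: Balancing the losses.* The damping costs $D_\theta(i,j)-G$ in the exponent. By (9), the chain arrives at $i$ after $O(G/\theta)$ steps on average. A stability margin $\rho$ therefore costs $O(\rho G/\theta)$. For $\rho=\theta/28$, the saving $G$ covers this cost.

*Step 4: From the matrix to the gain.* We place a single weak actuator at agent $i$. Its optimal action anticipates the signal that will arrive from $j$. As a result, $K_{ij}$ is an explicit sum of nonnegative terms, which Step 3 bounds from below.

*Step 5: SED envelopes.* A multiple of $\mathrm{dist}(\cdot,j)$ with slope of order $\theta\gamma/\ln N$ is always admissible. Conversely, two groups of $n$ agents at distance $(\ln n)/\gamma$ can interact with operator norm $1$. Along a chain of such groups, no admissible function has a slope of larger order.

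## VI. Conclusions and Future Directions

For problems with a given coupling envelope and bounded condition number, the worst-case spatial decay of the LQR gain is described by one family of metrics, each computed by convex optimization. For SED systems, the best rate valid on all large networks has order $\gamma/(\Gamma\ln N)$.

We have not optimized the numerical constants, and the prefactors in (6) differ by a power of $\Gamma$. It would be interesting to close these gaps. Other natural questions are whether the same metrics govern output feedback, and how to compute them in a distributed way.

## Appendix

### A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The matrix $Y_\theta(f)$ is symmetric and nonnegative. By the Perron–Frobenius theorem,
$$\|Y_\theta(f)\|=\max_{\pi\ge0,\ \sum_k\pi_k=1}\ \sum_{k,l}W_{kl}\sqrt{\pi_k\pi_l}\,\phi_\theta(f_k-f_l).\tag{10}$$
This is convex in $f$, because $\phi_\theta$ is convex.

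For admissible $f$, every entry of $Y_\theta(f)$ is at most $\theta$. Hence
$$|f_k-f_l|\le\ln(e^\theta+\theta/W_{kl})\qquad\text{whenever }W_{kl}>0.\tag{11}$$
By connectivity, the admissible functions with $f_j=0$ form a compact set, so the maximum is attained.

The admissible set is invariant under $f\mapsto-f$, which gives symmetry. It contains $\theta\mathbf e_i$, which gives $D_\theta(i,j)\ge\theta$ for $i\ne j$. The triangle inequality follows from $f_i-f_j=(f_i-f_k)+(f_k-f_j)$.

For $|x|\ge\theta$ we have $\phi_{s\theta}(sx)=\int_\theta^{|x|}se^{sy}\,dy\le s\phi_\theta(x)$, and both sides vanish otherwise. So $sf$ is $s\theta$-admissible whenever $f$ is $\theta$-admissible. Also $\phi_\theta\le\phi_{s\theta}$, so every $s\theta$-admissible function is $\theta$-admissible. This proves (4). ∎

**Proof of Lemma 2.** If $X$ is $(\tau,e^{-\rho})$-stable, convolution with $(X^t)_{t\ge0}$ has norm at most $h_0$ on $\ell_2$.

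For part 1, take $x_t=\sum_{s\le t}(A-BK_0)^{t-s}w_s$ and $u_t=-K_0x_t$. Part 2 is immediate.

For part 3, every $z\in\ker\mathcal F$ satisfies $\|x\|\le h_0\|B\|\|u\|$. Combine this with $z_t^\top Mz_t\ge u_t^\top(R-SQ^{-1}S^\top)u_t$.

For part 4, write $x_{t+1}=(A-L_0Q^{1/2})x_t+L_0Q^{1/2}x_t+Bu_t$ on $\ker\mathcal F$. The Cauchy–Schwarz inequality gives
$$\|x\|^2\le h_0^2\big(\|L_0\|^2+\|B\|^2/\lambda_{\min}(R)\big)\langle z,\mathcal Mz\rangle.$$
Add $\|u\|^2\le\langle z,\mathcal Mz\rangle/\lambda_{\min}(R)$. ∎

### B. Proof of Theorem 1(a)

**Proof of Lemma 3.** The $(k,l)$ block of $E_fXE_f^{-1}-X$ is $(e^{f_k-f_l}-1)[X]_{kl}$. We split $e^x-1=\psi(x)+\varrho(x)$. Here $\psi$ is the continuous $4\theta$-periodic function with $\psi(x)=e^x-1$ on $[-\theta,\theta]$ and $\psi(x)=\psi(2\theta-x)$ on $[\theta,3\theta]$.

We treat $\psi$ by the standard device of writing an entrywise multiplier as a combination of unitary conjugations (cf. [15]). Let $\hat\psi_n$ be its Fourier coefficient at frequency $\nu_n=\pi n/(2\theta)$. Since $\theta\le1$,
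$$0\le\hat\psi_0=\frac{\sinh\theta}\theta-1\le0.18\,\theta.$$
The mean of $|\psi'|^2$ over a period is $\sinh(2\theta)/(2\theta)\le\frac12\sinh2$. By Cauchy–Schwarz and Parseval,
$$\sum_{n\ne0}|\hat\psi_n|\le\Big(\sum_{n\ne0}\nu_n^{-2}\Big)^{1/2}\Big(\frac{\sinh2}2\Big)^{1/2}=\frac{2\theta}{\sqrt3}\Big(\frac{\sinh2}2\Big)^{1/2}\le1.56\,\theta.$$
The matrix with blocks $\psi(f_k-f_l)[X]_{kl}$ equals $\sum_n\hat\psi_nE_{\mathrm i\nu_nf}XE_{\mathrm i\nu_nf}^{-1}$, where $\mathrm i=\sqrt{-1}$. Each $E_{\mathrm i\nu_nf}$ is unitary, so this matrix has norm at most $2c\theta$.

The remainder $\varrho$ vanishes on $[-\theta,\theta]$. Outside this interval, $|\varrho'(x)|\le e^{|x|}+e^\theta\le2e^{|x|}$ almost everywhere. Thus $|\varrho|\le2\phi_\theta$. The matrix with blocks $\varrho(f_k-f_l)[X]_{kl}$ therefore has norm at most $2c\|Y_\theta(f)\|\le2c\theta$. Adding the two bounds proves the lemma. ∎

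Scaling $M$ does not change $K$. In the rest of this subsection we take $m=1$ and put $\chi=m/\mu\ge1$. The next lemma is a standard saddle-point estimate of Brezzi type [16], which we prove to obtain explicit constants.

**Lemma 5.** For all $g,w\in\ell_2$, the system
$$\mathcal Mz+\mathcal F^*\eta=g,\qquad\mathcal Fz=w$$
has a unique solution in $\ell_2$. It satisfies
$$\|z\|\le\chi\|g\|+2h\sqrt\chi\,\|w\|,\qquad\|\eta\|\le2h\sqrt\chi\,\|g\|+h^2\|w\|.\tag{12}$$

*Proof.* Applying (R1) with $w=\eta$ gives $\|\eta\|\le h\|\mathcal F^*\eta\|$. So $\mathcal F^*$ is injective, with closed range $(\ker\mathcal F)^\perp$.

Choose $z'$ with $\mathcal Fz'=w$ and $\|z'\|\le h\|w\|$. By (R2), there is a unique $z''\in\ker\mathcal F$ with $\mathcal M(z'+z'')-g\perp\ker\mathcal F$. This gives existence and uniqueness, with $z=z'+z''$.

By linearity, it suffices to prove (12) when $w=0$ and when $g=0$. Since $0\preceq\mathcal M\preceq I$, we have $\|\mathcal Mz\|^2\le\langle z,\mathcal Mz\rangle$.

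If $w=0$, then $\|z\|^2/\chi\le\langle z,\mathcal Mz\rangle=\langle z,g\rangle$. Hence $\|z\|\le\chi\|g\|$ and $\|\mathcal Mz\|\le\sqrt\chi\|g\|$. It follows that $\|\eta\|\le h\|g-\mathcal Mz\|\le2h\sqrt\chi\|g\|$.

If $g=0$, then $\langle z'',\mathcal Mz\rangle=0$, so
$$\langle z,\mathcal Mz\rangle+\langle z'',\mathcal Mz''\rangle=\langle z',\mathcal Mz'\rangle\le h^2\|w\|^2.$$
Hence $\|z''\|\le h\sqrt\chi\|w\|$ and $\|z\|\le2h\sqrt\chi\|w\|$. Also $\|\eta\|\le h\|\mathcal Mz\|\le h^2\|w\|$. ∎

**Proof of Proposition 1.** Let $\theta=1/(24\Gamma)$ and
$$\mathcal H=\begin{bmatrix}\chi\mathcal M&h\sqrt\chi\,\mathcal F^*\\h\sqrt\chi\,\mathcal F&0\end{bmatrix}.$$
This is the operator of Lemma 5 multiplied on both sides by $\operatorname{diag}(\sqrt\chi,h)$. By (12), the diagonal blocks of $\mathcal H^{-1}$ have norm at most $1$, and the off-diagonal blocks have norm at most $2$. So $\|\mathcal H^{-1}\|\le3$.

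The operator $E_f$ is bounded and invertible, and it commutes with time shifts. Applying Lemma 3 to $M$, $F$ and $F^\top$ gives
$$\|E_f\mathcal HE_f^{-1}-\mathcal H\|\le4\theta(\chi+\alpha h\sqrt\chi)\le\tfrac16.$$
By the Neumann series, $\|E_f\mathcal H^{-1}E_f^{-1}\|\le6$.

Let $w=(\xi,0,0,\dots)$. Summing (2) shows that every $z\in\ell_2$ with $\mathcal Fz=w$ satisfies
$$\langle z,\mathcal Mz\rangle=\xi^\top P\xi+\sum_{t\ge0}(u_t+Kx_t)^\top\hat R(u_t+Kx_t).\tag{13}$$
Thus the closed-loop trajectory $z$ is the unique minimizer, and $\mathcal Mz\perp\ker\mathcal F$. It follows that $\mathcal H(z,\eta')=(0,h\sqrt\chi\,w)$ for some $\eta'$. Therefore
$$\|E_fz\|\le6h\sqrt\chi\,\|E_f\xi\|\le6\Gamma\|E_f\xi\|.\qquad∎$$

**Proof of Theorem 1(a).** Take $\xi$ supported on agent $j$. Since $u_0=-K\xi$, Proposition 1 gives
$$e^{f_i}\|[K]_{ij}\xi^j\|\le6\Gamma e^{f_j}\|\xi^j\|.$$
Now choose $f$ attaining $D_{1/(24\Gamma)}(i,j)$. ∎

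**Proof of Remark 5.** The cost of $L^{(H)}$ is the sum, over coordinate vectors $\xi$, of the noise-free costs with $x_0=\xi$, $u_t=L^{(H)}_{t+1}\xi$ for $t<H$, and $u_t=0$ afterwards. So the optimal $L^{(H)}$ is obtained by minimizing $\langle z,\mathcal Mz\rangle$ subject to $\mathcal Fz=(\xi,0,\dots)$ on the subspace $\{z:u_t=0\text{ for }t\ge H\}$.

On this subspace (R1) holds with $u=0$, and (R2) is inherited. The orthogonal projection onto it commutes with $E_f$. The proofs above therefore apply to the compression of $\mathcal M$ and the restriction of $\mathcal F$. ∎

### C. Proof of Theorem 1(b)

**Proof of Lemma 4.** Write $D=D_\theta(i,j)$. The zero function is strictly feasible in (3). By Lagrange duality, there is $\zeta\ge0$ with
$$D=\sup_{f'\in\mathbb R^N}\big\{f_i'-f_j'+\zeta(\theta-\|Y_\theta(f')\|)\big\}.$$
By (10), this reads $D=\sup_{f'}\min_\pi\mathcal L(f',\pi)$. Here $\pi\ge0$ ranges over the vectors with $\sum_k\pi_k=\zeta$, and
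$$\mathcal L(f',\pi)=f_i'-f_j'+\theta\zeta-\sum_{\{k,l\}}c_{kl}\,\phi_\theta(f_k'-f_l'),\qquad c_{kl}=2W_{kl}\sqrt{\pi_k\pi_l}.$$
The sum runs over unordered pairs of distinct agents.

Sion's theorem [17] allows the exchange of $\sup$ and $\min$ for a continuous function that is concave in the maximizing variable on a convex set and convex in the minimizing variable on a compact convex set. It applies here because the geometric mean is concave. Hence there is $\pi$ with $\sup_{f'}\mathcal L(f',\pi)=D$.

Since $f$ is admissible, (10) gives $\mathcal L(f,\pi)\ge D$. So $f$ maximizes $\mathcal L(\cdot,\pi)$, and
$$\theta\zeta=\sum_{\{k,l\}}c_{kl}\,\phi_\theta(\Delta_{kl}).\tag{14}$$

Orient each pair so that $\Delta_{kl}\ge0$. The optimality condition for $f$ is
$$\mathbf e_i-\mathbf e_j=\sum_{\{k,l\}}c_{kl}s_{kl}(\mathbf e_k-\mathbf e_l)\qquad\text{for some }s_{kl}\in\partial\phi_\theta(\Delta_{kl}).$$
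The subdifferential is $\{0\}$ if $\Delta_{kl}<\theta$, $[0,e^\theta]$ if $\Delta_{kl}=\theta$, and $\{e^{\Delta_{kl}}\}$ if $\Delta_{kl}>\theta$.

Set $J_{kl}=c_{kl}s_{kl}$ on the oriented pairs, and $J_{kl}=0$ otherwise. The support condition, (7) and (8) follow. Only pairs with $\Delta_{kl}>\theta$ contribute to (14), and for these
$$c_{kl}\,\phi_\theta(\Delta_{kl})=J_{kl}(1-e^{\theta-\Delta_{kl}})\le J_{kl}\min\{1,\Delta_{kl}\}.$$
This proves (9). ∎

The next proof uses the classical representation of an acyclic flow by a random path (see [18]).

**Lemma 6.** Let $i\ne j$, $0<\rho\le1/28$ and $\lambda=e^{-\rho}$. There is a nonnegative matrix $U\in\mathbb R^{N\times N}$ with
$$\|U\|\le1,\qquad U_{kl}\le W_{kl}\quad(k\ne l),\qquad U\mathbf e_i=\lambda\mathbf e_i,$$
such that $V=U-\lambda\mathbf e_i\mathbf e_i^\top$ satisfies
$$\sum_{t\ge1}\lambda^{4t}(V^t)_{ij}\ge\sqrt{\rho/2}\;e^{-D_{28\rho}(i,j)}.$$

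*Proof.* Apply Lemma 4 with $\theta=28\rho$, and write $D=D_\theta(i,j)$. The function $f$ increases strictly along $J$, so the flow is acyclic. It is therefore a convex combination of directed paths from $j$ to $i$. In particular, no flow enters $j$ or leaves $i$.

Let $o_l=\sum_kJ_{kl}$ be the outflow at $l$, and let $\mathcal V=\{l:o_l>0\}$. Then $o_j=1$ and $i\notin\mathcal V$, and the flow is supported on $\mathcal V\cup\{i\}$.

*Construction.* Put
$$\omega_l=o_l+2e\pi_l\quad(l\in\mathcal V),\qquad\omega_i=\frac1{1-\lambda}+2e\pi_i.$$
Let $\tilde J$ equal $J$ off the diagonal, with $\tilde J_{ll}=2e\pi_l$ for $l\in\mathcal V$ and $\tilde J_{ii}=\lambda\omega_i$. For $k,l\in\mathcal V\cup\{i\}$, define
$$U_{kl}=\frac{\tilde J_{kl}}{\sqrt{\omega_k\omega_l}}\,e^{-(\Delta_{kl}-1)_+}.$$
All other entries of $U$ are zero. Since no flow leaves $i$, we have $U\mathbf e_i=\lambda\mathbf e_i$.

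*Envelope and norm.* We have $\sqrt{\omega_k\omega_l}\ge2e\sqrt{\pi_k\pi_l}$. By (8), $J_{kl}\le W_{kl}\sqrt{\omega_k\omega_l}\,e^{\Delta_{kl}-1}$. Thus $U_{kl}\le W_{kl}$ for $k\ne l$.

The $k$-th row sum and the $k$-th column sum of $\tilde J$ are at most $\omega_k$. For $k\in\mathcal V$ this follows from flow conservation. For $k=i$ it follows from $1+\lambda\omega_i\le\omega_i$. By Cauchy–Schwarz,
$$|y^\top Ux|\le\Big(\sum_{k,l}\tilde J_{kl}\frac{y_k^2}{\omega_k}\Big)^{1/2}\Big(\sum_{k,l}\tilde J_{kl}\frac{x_l^2}{\omega_l}\Big)^{1/2}\le\|y\|\|x\|.$$

*The Markov chain.* Start a chain at $X_0=j$. From $l\in\mathcal V$, move to $k$ with probability $\tilde J_{kl}/\omega_l$. Stop at the first time $\mathsf T$ at which the chain reaches $i$.

When $\mathcal V$ is ordered by the values of $f$, the transition matrix restricted to $\mathcal V$ is triangular, with diagonal entries less than $1$. Hence $\mathbb E\mathsf T<\infty$. Moreover, the expected numbers of visits $n_k$, $k\in\mathcal V$, form the unique solution of
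$$n_k=\mathbf 1_{k=j}+\sum_{l\in\mathcal V}\tilde J_{kl}\,n_l/\omega_l.$$
By flow conservation, this solution is $n_k=\omega_k$. So for $k\ne l$, the expected number of moves from $l$ to $k$ is $J_{kl}$.

On the support of $J$ we have $\min\{1,\Delta_{kl}\}\ge\theta$, so $\sum_{k,l}J_{kl}\le G/\theta$. With (9), this gives
$$\mathbb E\mathsf T=\sum_{l\in\mathcal V}\omega_l\le(1+2e)\,G/\theta.$$
Let $Z=\sum_{t<\mathsf T}(f_{X_{t+1}}-f_{X_t}-1)_+$. Taking the inner product of (7) with $f$ gives $\sum_{k,l}J_{kl}\Delta_{kl}=D$. Therefore
$$\mathbb EZ=\sum_{k,l}J_{kl}(\Delta_{kl}-1)_+=D-G.$$

*The lower bound.* For $l\in\mathcal V$ and $k\in\mathcal V\cup\{i\}$,
$$V_{kl}=\frac{\tilde J_{kl}}{\omega_l}\sqrt{\frac{\omega_l}{\omega_k}}\;e^{-(\Delta_{kl}-1)_+}.$$
Also $V\mathbf e_i=0$. Expand $(V^t)_{ij}$ as a sum over paths. The square roots telescope, so
$$(V^t)_{ij}=\sqrt{\omega_j/\omega_i}\;\mathbb E\big[e^{-Z}\mathbf 1_{\mathsf T=t}\big].$$
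By $\omega_j\ge1$ and Jensen's inequality,
$$\sum_{t\ge1}\lambda^{4t}(V^t)_{ij}\ge\omega_i^{-1/2}\,\mathbb Ee^{-Z-4\rho\mathsf T}\ge\omega_i^{-1/2}\exp\Big(-D+G-\frac{4+8e}{28}\,G\Big).$$

Finally, $1/(1-\lambda)\le1+1/\rho\le2/\rho$ and $\pi_i\le G/\theta$. Hence $\omega_i\le\frac2\rho(1+\frac{eG}{28})$, and so $\omega_i^{-1/2}\ge\sqrt{\rho/2}\,\exp(-eG/56)$. Since $4+8e+e/2<28$, the total coefficient of $G$ in the exponent is positive. The lemma follows from $G\ge0$. ∎

**Proof of Theorem 1(b).** Take $U$, $V$ and $\lambda$ from Lemma 6. Define $p,b>0$ by
$$p=\frac1{1-\lambda^5},\qquad1+b^2p=\frac1\lambda.$$
The plant is
$$A=\lambda U,\qquad B=b\,\mathbf e_i\mathbf e_i^\top,\qquad Q=R=I,\qquad S=0.$$

*Membership in the class.* Since $\lambda(1+\lambda)\ge1$,
$$b^2=\frac{(1-\lambda)(1-\lambda^5)}\lambda\le1-\lambda^2.$$
So $\|F\|^2\le\lambda^2+b^2\le1$. Assumption 1 holds because $A$ is stable and $M=I$. We may take $\alpha=m=\mu=1$ and, by Lemma 2, $h=1/(1-\lambda)\le1+1/\rho$. The problem therefore belongs to $\mathcal P(W,2+1/\rho)$.

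For Remark 2, note that $I\preceq P\preceq(1-\lambda^2)^{-1}I$, where the upper bound comes from the input $u=0$. By (2),
$$(A-BK)^\top P(A-BK)\preceq P-I\preceq\lambda^2P.$$
Thus $A-BK$ is $((1-\lambda^2)^{-1/2},e^{-\rho})$-stable.

*Reduction to a scalar problem.* Consider the noise-free problem with $x_0=\mathbf e_j$. Agent $i$ influences no other agent. So $x_t^k=\lambda^t(V^t)_{kj}$ for $k\ne i$, whatever the input is, and the optimal inputs at these agents are zero.

Write $y_t=x_t^i$ and $a_t=u_t^i$. It remains to minimize $\sum_t(y_t^2+a_t^2)$ subject to
$$y_0=0,\qquad y_{t+1}=\lambda^2y_t+ba_t+d_t,\qquad d_t=\lambda^{t+1}(V^{t+1})_{ij}.$$
Since $\|V\|\le1$, the sequence $d_t$ decays geometrically. This is a classical preview control problem, and we verify its solution directly.

*Solution.* Put $v_t=p\sum_{s\ge0}\lambda^{3s}d_{t+s}$, so that $v_t=pd_t+\lambda^3v_{t+1}$. Use the input
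$$a_t=-b\eta_{t+1},\qquad\eta_{t+1}=\lambda(\lambda^2py_t+v_t).$$
Then $y_{t+1}=\lambda^3y_t+d_t-\lambda b^2v_t$, so all these sequences are square-summable. For $t\ge1$,
$$py_t+\lambda^3v_t=\lambda^2py_{t-1}+v_{t-1}-b^2p\,\eta_t=(\lambda^{-1}-b^2p)\,\eta_t=\eta_t.$$
Since $p=1+\lambda^5p$, the left side also equals $y_t+\lambda^2\eta_{t+1}$. Thus $y_t=\eta_t-\lambda^2\eta_{t+1}$ for $t\ge1$.

Every feasible square-summable variation has $\delta y_0=0$ and $\delta y_{t+1}=\lambda^2\delta y_t+b\,\delta a_t$. Hence
$$\sum_{t\ge0}(y_t\,\delta y_t+a_t\,\delta a_t)=\sum_{t\ge1}\eta_t\,\delta y_t-\sum_{t\ge0}\eta_{t+1}(\lambda^2\delta y_t+b\,\delta a_t)=0.$$
By convexity, this input is optimal.

*The gain.* By (13), the optimal input satisfies $a_0=-K_{ij}$. Therefore
$$K_{ij}=\lambda bv_0=\lambda^{-2}\,bp\sum_{t\ge1}\lambda^{4t}(V^t)_{ij}.$$
We have $(bp)^2=\frac{1-\lambda}{\lambda(1-\lambda^5)}\ge\frac15$. Lemma 6 now gives $K_{ij}\ge\sqrt{\rho/10}\,e^{-D_{28\rho}(i,j)}$.

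To obtain the lower bound in (6), take $\rho=15/(14\Gamma)$. For $\Gamma\ge30$ we have $\rho\le1/28$ and $2+1/\rho\le\Gamma$. Also $28\rho=30/\Gamma$ and $\rho/10\ge1/(16\Gamma)$. ∎

### D. Proof of Theorem 2

**Part (a).** The blocks of $F$ and $M$ have norm at most $2ce^{-\gamma\,\mathrm{dist}(k,l)}$. So the problem belongs to $\mathcal P(W,\Gamma)$ for $W_{kl}=\sigma e^{-\gamma\,\mathrm{dist}(k,l)}$.

Let $\ell_0=\ln(e\sigma\Lambda_\beta)\ge1$ and $f_k=(\gamma-\beta)\,\mathrm{dist}(k,j)/\ell_0$. Fix $k,l$ and put $y=(\gamma-\beta)\,\mathrm{dist}(k,l)$. By the triangle inequality,
$$Y_1(f)_{kl}\le\sigma e^{-\beta\,\mathrm{dist}(k,l)}\,e^{-y}\,(e^{y/\ell_0}-e)_+.$$
The right side vanishes if $y\le\ell_0$. Otherwise it is at most
$$\sigma e^{-\beta\,\mathrm{dist}(k,l)}\,e^{1-\ell_0}=e^{-\beta\,\mathrm{dist}(k,l)}/\Lambda_\beta.$$
Thus $\|Y_1(f)\|\le1$. By (4),
$$D_\theta(i,j)\ge\theta D_1(i,j)\ge\frac{\theta(\gamma-\beta)}{\ln(e\sigma\Lambda_\beta)}\,\mathrm{dist}(i,j).\tag{15}$$
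Theorem 1(a) completes the proof. ∎

**Part (b).** *The tree.* Let $q=\lceil1/\gamma\rceil$ and $\nu=\lceil e^{3\gamma q}\rceil$. Then $\nu\ge21$ and $\ln\nu\le4\gamma q$. Let $r$ be the largest integer with $8q\nu^{2r}\le N$, and put $n=\nu^r$ and $\ell=qr$. For large $N$ we have $r\ge1$ and
$$n>\frac1\nu\sqrt{\frac N{8q}},\qquad\ln N<\ln(8q)+8\gamma q(r+1)\le9\gamma\ell.\tag{16}$$

Take a complete $\nu$-ary tree of depth $r$, and replace each edge by a path of length $q$. The result has at most $2qn$ edges and $n$ leaves, each at distance $\ell$ from the root. Take $n+1$ copies, with leaf sets $\mathcal S_0,\dots,\mathcal S_n$, and join consecutive roots by paths of length $\ell$.

This uses at most $5qn^2+1\le N$ vertices. Attach the remaining vertices to the first root as a path. All degrees are at most $\nu+2$.

*Its coupling distance.* Let $W_{kl}=e^{-\gamma\,\mathrm{dist}(k,l)}$. Leaves in consecutive copies are at distance $3\ell$, so $W_{kl}\ge1/n$ for such leaves.

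Let $f$ be $\theta$-admissible, and let $\bar f_s$ be its mean on $\mathcal S_s$. Test $Y_\theta(f)$ against the normalized indicator vectors of $\mathcal S_{s+1}$ and $\mathcal S_s$. By Jensen's inequality,
$$\theta\ge\frac1{n^2}\sum_{k\in\mathcal S_{s+1},\,l\in\mathcal S_s}\phi_\theta(f_k-f_l)\ge\phi_\theta(\bar f_{s+1}-\bar f_s)\ge|\bar f_{s+1}-\bar f_s|-\theta.$$

Now let $j\in\mathcal S_0$ and $i\in\mathcal S_s$, with $1\le s\le n$. By (11), both $|f_j-\bar f_1|$ and $|f_i-\bar f_{s-1}|$ are at most $\ln(e+n)\le\frac12\ln N$. Hence
$$D_\theta(i,j)\le2\theta s+\ln N,\qquad\mathrm{dist}(i,j)=(s+2)\ell.\tag{17}$$

*The plant.* Take $s=n$, and use the plant of Theorem 1(b) for this pair, with $\rho=15/(14\Gamma)$. It has the first two stated properties. If its gain is $(c_K,\gamma_K)$-SED with $\gamma_K>0$, then
$$c_Ke^{-\gamma_Kn\ell}\ge K_{ij}\ge\sqrt{\rho/10}\;N^{-1}e^{-56\rho n}.$$
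For $c_K\le\exp(N^{1/3})$ and large $N$, the first inequality in (16) gives
$$\gamma_K\ell\le56\rho+\frac{N^{1/3}+\ln N+\frac12\ln(10/\rho)}n\le57\rho.$$
The second inequality in (16) then gives $\gamma_K\le513\gamma\rho/\ln N$. ∎

### E. Proof of Theorem 3 and Remark 4

**Part (a).** Put $\delta=\|K^{\mathcal E}-K\|$. By Theorem 1(a),
$$\delta\le6N\Gamma e^{-\kappa}\le\frac1{2\Gamma}.$$
By (13) and (R1), $\|P\|\le mh^2$. Hence $\|\hat R\|\le m(1+\alpha^2h^2)\le\mu\Gamma^2\le m\Gamma^2$.

Let $\mathcal G$ map $v\in\ell_2$ to the solution of $x_{t+1}=(A-BK)x_t+Bv_t$ with $x_0=0$. Then $(x,v-Kx)\in\ker\mathcal F$. By (R2) and (13), $\mu\|x\|^2\le\|\hat R\|\|v\|^2$. Thus $\|\mathcal G\|\le\Gamma$.

Let $x^\star$ be the noise-free optimal state trajectory from $\xi$. By (12), $\|x^\star\|\le2\Gamma\|\xi\|$. Since $\delta\|\mathcal G\|\le1/2$, the equation
$$x=x^\star-\mathcal G(K^{\mathcal E}-K)x$$
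has a solution in $\ell_2$ with $\|x\|\le4\Gamma\|\xi\|$. This solution is the trajectory of $A-BK^{\mathcal E}$ from $\xi$. As $\xi$ is arbitrary, $K^{\mathcal E}$ is stabilizing.

By (13), the cost of this trajectory exceeds $\xi^\top P\xi$ by at most $16m\Gamma^4\delta^2\|\xi\|^2$. The average cost of a stabilizing gain is the sum of its noise-free costs over the $n_x$ coordinate vectors. Therefore
$$C(K^{\mathcal E})-C(K)\le16\,m\,n_x\Gamma^4\delta^2\le576\,m\,n_xN^2\Gamma^6e^{-2\kappa}.\qquad∎$$

**Part (b).** Use the plant that gives the lower bound in (6), and consider a policy of finite cost. Since $M=I$, all second moments are finite, and $\mathbb E\|x_T\|^2$ is bounded along some subsequence of times $T$. Taking expectations in (2) and using $\hat R\succeq I$ gives
$$\mathbb E\sum_{t<T}z_t^\top Mz_t\ge T\operatorname{tr}P-\mathbb E\,x_T^\top Px_T+\sum_{t<T}\mathbb E\|u_t+Kx_t\|^2.$$

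For $t\ge1$, the input $u_t^i$ is a function of $x_0,\dots,x_{t-1}$ and of $x_t^k$ for $k\ne j$. Hence the $i$-th coordinate of $u_t+Kx_t$ equals $K_{ij}w^j_{t-1}$ plus a variable independent of $w_{t-1}^j$. Its second moment is therefore at least $K_{ij}^2$.

Divide by $T$ and let $T\to\infty$ along the subsequence. The cost is at least $C(K)+K_{ij}^2$, and the claim follows from the lower bound on $K_{ij}$. ∎

**Proof of Remark 4.** For the gap $N^{-3}$, part (a) applies with some $\kappa=O(\ln N)$. By (15) with $\beta=0$ and $\sigma=1$, all required pairs lie within distance $24\Gamma\gamma^{-1}\kappa\ln(eN)$. This proves sufficiency.

On the tree of Appendix D, take $j\in\mathcal S_0$ and $i\in\mathcal S_s$ with $s=\lfloor\Gamma\ln N/240\rfloor$. For large $N$ we have $1\le s\le n$. By part (b) and (17), there is a plant on which omitting this link costs at least
$$\frac{N^{-2}e^{-120s/\Gamma}}{16\Gamma}\ge\frac{N^{-5/2}}{16\Gamma},$$
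which exceeds $N^{-3}$ for large $N$. By (16) and (17), the link has length $(s+2)\ell\ge\Gamma\ln^2N/(2160\gamma)$. This proves necessity. ∎
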